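# An Exact Law for Implicit Dimensionality Reduction in Bregman Co-clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Co-clustering is often reported to cluster the rows of a high-dimensional matrix better than one-sided clustering does, and the gain is credited to an implicit dimensionality reduction. In this paper, we prove that the gain exists and compute it. For a wide $m\times n$ matrix whose rows come from two classes, we find the limiting probability that the Bregman co-clustering algorithm, unmodified and randomly initialized, recovers the classes exactly. It is an explicit function of the number $l$ of column clusters. The required signal-to-noise ratio per entry is $m^{-2/3}$ for small $l$, falls to $m^{-3/4}$ at $l=m$, and rises to $m^{-1/2}$, the value for k-means, once $l$ is well above $m\log m$. The same law, constants included, governs squared Euclidean distance on Gaussian data and I-divergence on sparse counts with long rows. The whole gain arises in the first row update, and it vanishes if the columns are updated first. We also extend the polynomial advantage over k-means to any fixed number of classes.

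## 1. INTRODUCTION

Co-clustering partitions the rows and the columns of a matrix together. It is frequently used when only the rows are of interest, because it tends to cluster them better than a one-sided method does [7]. Banerjee, Dhillon, Ghosh, Merugu and Modha [2] observed that their Bregman co-clustering algorithm finds better document clusters when it is allowed fewer word clusters. They attributed this to the interleaving of clustering with dimensionality reduction.

The available theory does not account for the observation. The guarantee in [2] is local optimality. Later results bound the objective reached by other algorithms [1, 9], or rely on a start that is already correlated with the truth [12, 15]. We know of no earlier proof that randomly initialized co-clustering recovers a planted structure that randomly initialized k-means misses.

We take up two questions: *(a) how much can clustering the columns help the rows, and how many column clusters are best?* and *(b) which part of the algorithm is responsible?* We answer both for wide matrices with two planted row classes. Let $s$ be the signal-to-noise ratio per entry. For $l=O(m)$, the algorithm either recovers every row in two rounds or stops at a clustering uncorrelated with the truth. The probability of recovery is $P(\kappa|g|>1)+o(1)$, where $g$ is standard normal and

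$$\kappa=\sqrt{2/\pi}\;e^{-l/(2m)}\;sm\sqrt{s+s^2l}. \tag{1.1}$$

For one-sided clustering the same statement holds with $\kappa=s\sqrt m$. Thus there is a polynomially wide range of $s$ in which co-clustering succeeds while one-sided clustering does not move a single row. Theorems 1 and 2 establish this for the two divergences studied in detail in [2], and Theorem 3 treats more classes.

## 2. MOTIVATION

Consider Tables 6 and 7 of [2]. With 20, 500 and 2500 word clusters, the algorithm labels about 99%, 98% and 64% of the Classic3 documents correctly. On Different-1000 the figures are about 92%, 55% and 37%, the last being close to chance. Why should a finer description of the documents do so much harm?

A heuristic for k-means suggests an answer. Write the classes and the current clusters as vectors $\alpha,\rho\in\{\pm1\}^m$, with overlap $x=\langle\alpha,\rho\rangle/m$. A k-means step is essentially $\rho\mapsto\operatorname{sign}(ZZ^T\rho)$. For a wide matrix, $ZZ^T/n$ is close to $I+s\alpha\alpha^T$, so the step becomes

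$$\rho_u\ \mapsto\ \operatorname{sign}(\rho_u+smx\,\alpha_u). \tag{2.1}$$

The first term is the pull of a row on its own centroid. If $sm|x|<1$ nothing moves, and if $sm|x|>1$ every error is corrected at once. A random start has $|x|\approx m^{-1/2}$, so k-means needs $s$ of order $m^{-1/2}$.

One might expect column clustering to weaken the first term relative to the second. We will prove that it does not. Once the column clusters have been fitted to $\rho$, the row update is again (2.1), for every $l$. The *first* row update is different, because it sees column clusters that have not yet been fitted. When $l$ is not much larger than $m$, this one step raises the overlap by a polynomial factor. Table 1 lists the resulting thresholds.

**Table 1: Signal-to-noise ratio needed from a random start.**

| Number of column clusters | Threshold for $s$ |
|---|---|
| $2\le l\le m^{2/3}$ | $m^{-2/3}$ |
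| $m^{2/3}\le l=O(m)$ | $m^{-1/2}\,l^{-1/4}$ |
| $l\sim c\,m\log m$, $c>0$ | $m^{-(3-\min(c,1))/4+o(1)}$ |
| $l\gg m\log m$, including $l=n$ | $m^{-1/2}$ |

## 3. FORMULATION AND ANALYSIS

### 3.1 Preliminaries

We study Algorithm 1 of [2] with the uniform measure and the constraint set $\mathcal C_3$, which preserves row, column and co-cluster means. Until Section 5 there are two row clusters.

The start $\rho^0$ is a uniformly random split of the rows into halves. The start $\gamma^0$ is an independent uniformly random split of the columns into $l$ equal parts, where $l\ge2$ divides $n$. We condition on $\gamma^0$ throughout. Round $j$ updates the rows, giving $\rho^j$, and then the columns. Statistics are recomputed after each update, empty clusters are dropped, and ties are broken in a fixed order. When $l=n$ each column stays in its own cluster, which gives one-sided clustering.

Let $|\cdot|$ be the Euclidean norm and $H$ the projection that centers a vector. Let $P_\gamma$ be the orthogonal projection onto the centered vectors that are constant on the clusters of $\gamma$, and define $P_\rho$ likewise.

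**Example 1.A (Squared Euclidean Distance)** The updates in [2, Table 4] are k-means steps on the rows of $ZP_\gamma$ and on the columns of $P_\rho Z$. They are unchanged if $Z$ is replaced by $HZH$, and for this divergence we always make that replacement. Put

$$r=H\rho/|H\rho|,\qquad t=Z^Tr,\qquad f=P_\gamma t,$$

so that $P_\rho ZP_\gamma=rf^T$. Column $v$ moves to the cluster whose mean of $t$ is nearest to $t_v$. Both row centroids are multiples of $f$, so row $u$ moves to the cluster whose mean of $Zf$ is nearest to $(Zf)_u$. Neither update decreases $|f|$.

**Example 2.A (I-Divergence)** This is information-theoretic co-clustering [7]. Let $e_{\pm h}$ be the co-cluster sums, $e_\pm=\sum_he_{\pm h}$ and $q_\pm(h)=e_{\pm h}/e_\pm$. Let $\pi_v$ be the fraction of the total of column $v$ that lies in rows labeled $+1$. Column $v$ moves to the cluster whose pooled fraction is nearest to $\pi_v$ in binary KL-divergence. Row $u$ receives the label $\operatorname{sign}(Zf)_u$, where $f_v=\log[q_+(\gamma(v))/q_-(\gamma(v))]$. Neither update decreases the mutual information $\mathcal I$ between row and column clusters.

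In both examples a column update cuts a line into intervals. Immediately afterwards, $f$ is therefore a nondecreasing function of the column statistic, $t$ or $\pi$.

#### Data Matrix

Fix $\alpha\in\{\pm1\}^m$ with $\sum_u\alpha_u=0$, and let $\beta_1,\dots,\beta_n$ be independent standard normals. The columns are not assumed to form clusters. All parameters may depend on $m$, with $m\to\infty$ and $0<s\to0$.

**Example 1.B (Squared Euclidean Distance)** The data are $\sqrt s\,\alpha\beta^T+W$, where $W$ has independent standard normal entries. We assume $n/(m\log^2n)\to\infty$.

**Example 2.B (I-Divergence)** Given $\beta$, the entries are independent Poisson variables with means $\lambda_{uv}=\max(0,\,p+\sqrt{ps}\,\alpha_u\beta_v)$. For some fixed $\eta>0$ we assume

$$m^{\eta-1}\le p\le1,\qquad s\le pm^{-\eta},\qquad pn\ge m^{2+\eta},\qquad n\le m^{1/\eta}.$$

We write "whp" for "with probability tending to one", and $A\gtrsim B$ for $B=O_P(A)$. We pass to subsequences freely, since it suffices to prove each limit along some subsequence of any given subsequence.

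For a row clustering $\rho$, let $\bar\rho$ be its mean and put

$$x=\langle\alpha,\rho\rangle/m,\qquad \theta=sm,\qquad \omega=1+\theta|x|.$$

The overlap of $\rho^j$ is $x^j$. The variable $g_0=\sqrt m\,x^0$ is asymptotically standard normal.

#### Gaussian Regression

The rest of this section concerns Examples 1.A and 1.B. The centered matrix $Z$ maps an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^n$ to independent $N(0,\Sigma)$ vectors, where $\Sigma=H+s\alpha\alpha^T$. We have

$$\Sigma r=\frac{H\rho+\theta x\alpha}{|H\rho|},\qquad \sigma^2:=r^T\Sigma r=1+\frac{\theta x^2}{1-\bar\rho^2}. \tag{3.1}$$

For small $\bar\rho$ this gives $\|\Sigma r\|_\infty=O(\omega/\sqrt m)$, $\sigma^2\le2\omega$ and $\omega/\sigma\ge1/2$. If $r$ is fixed, then

$$Z=\sigma^{-2}\,\Sigma r\,t^T+N. \tag{3.2}$$

Here $N$ is independent of $t$, and maps an orthonormal basis to independent centered Gaussian vectors with covariance $\Sigma-\sigma^{-2}\Sigma rr^T\Sigma$. Their coordinates have variance at most 2. The same decomposition holds for the restriction of $Z$ to any fixed subspace.

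### 3.2 The First Row Update

Let $\mathcal V$ be the range of $P_{\gamma^0}$, which has dimension $l-1$, and let $Y=ZP_{\gamma^0}$. Put $r^0=\rho^0/\sqrt m$, $w=Y^Tr^0$ and $\hat w=w/|w|$. The initial row centroids are $\pm w/\sqrt m$, so $\rho^1=\operatorname{sign}(Y\hat w)$.

Call the start **loose** if $(\sqrt{l/m}+s\sqrt l)/\sqrt{\log m}$ is bounded, and **rigid** if this ratio tends to infinity. Along a subsequence one of the two holds. Let $\Phi$ be the standard normal distribution function.

**Lemma 1** *If the start is rigid, then whp $\rho^1=\operatorname{sign}(\rho^0+\theta x^0\alpha)$. If it is loose, then $\|Y\hat w\|_\infty=O_P(\sqrt{\log m})$, $\bar\rho^1=O_P(m^{-1/2})$ and*

$$x^1=\Phi(a+b)-\Phi(a-b)+O_P(m^{-1/2}),$$

*where $a=\sqrt{l/m}\,(1+O_P(s))+O_P(m^{-1/2})$ and $b/\sqrt{s+s^2l}$ is asymptotically standard normal. These statements survive a perturbation of $Y\hat w$ by $O_P(m^{-1/2})$ in the maximum norm.*

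PROOF. Let $\sigma_0^2=1+sg_0^2$ and $\Sigma'=\Sigma-\sigma_0^{-2}\Sigma r^0(r^0)^T\Sigma$. By (3.2) on $\mathcal V$, given $\rho^0$ and $w$, the vector $Y\hat w$ is Gaussian with mean $\sigma_0^{-2}|w|\Sigma r^0$ and covariance $\Sigma'$.

On an enlarged probability space, write its centered part as $z-\sigma_0^{-2}\langle r^0,z\rangle\Sigma r^0$. Here $z=H\xi+\sqrt s\,g_1\alpha$, and $\xi\in\mathbb R^m$ and $g_1\in\mathbb R$ are standard normal, independent of each other and of $(\rho^0,w)$. Since $\Sigma r^0=\rho^0/\sqrt m+sg_0\alpha$, we obtain

$$Y\hat w=H\xi+a\rho^0+b\alpha,\qquad a=c/\sqrt m,\qquad b=\sqrt s\,g_1+sg_0c, \tag{3.3}$$

with $c=(|w|-\langle r^0,z\rangle)/\sigma_0^2$. The variable $|w|^2/\sigma_0^2$ is $\chi^2_{l-1}$, so $c=\sqrt l\,(1+O_P(s))+O_P(1)$. This proves the claims about $a$ and $b$. (For bounded $l$, the term $sg_0c$ is $o_P(\sqrt s)$.)

Suppose the start is rigid. Then $l\to\infty$, and (3.3) equals $a(\rho^0+s\sqrt m\,g_0\alpha)+O_P(\sqrt{\log m})$ in the maximum norm. Since $g_0$ has a continuous limit law, $\big|1-s\sqrt m|g_0|\big|\gtrsim1+s\sqrt m$. By rigidity the first term dominates in every coordinate, and $s\sqrt m\,g_0=\theta x^0$.

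Suppose the start is loose. The bound on $\|Y\hat w\|_\infty$ is immediate from (3.3). Group the rows by the pair $(\rho^0_u,\alpha_u)$. Each of the four groups has size $m/4+O_P(\sqrt m)$, and within it the new label is

$$\operatorname{sign}\big(\xi_u+a\rho_u^0+b\alpha_u+O_P(m^{-1/2})\big).$$

The empirical distribution function of the $\xi_u$ in a group is within $O_P(m^{-1/2})$ of $\Phi$. This is uniform in the threshold, so the dependence of $a$ and $b$ on $\xi$ is harmless. The mean label in a group is thus $2\Phi(a\rho_u^0+b\alpha_u)-1+O_P(m^{-1/2})$. Averaging over the groups gives $\bar\rho^1$ and $x^1$. □

### 3.3 A Regression Lemma

We need (3.2) for $\rho^1$, although $\rho^1$ depends on $Z$. A union bound over all row clusterings would require $n\gg m^2$. We use the rotational symmetry of $\mathcal V$ instead.

Call $\rho$ **admissible** if either (A) $\rho\in\{\rho^0,\alpha,-\alpha\}$, or (B) the start is loose and $\rho=\rho^1$.

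**Lemma 2 (Regression Lemma)** *Let $\rho$ be admissible. Uniformly over all $f\in\mathbb R^n$ that are nondecreasing functions of $t$,*

$$\big\|Zf-\sigma^{-2}\langle t,f\rangle\,\Sigma r\big\|_\infty=O_P\big((\omega/\sigma)\,|f|\log n\big).$$

*In case (A) the factor $\omega/\sigma$ can be omitted.*

PROOF. Suppose that a matrix $N$ satisfies

$$\|N\mathbf 1_T\|_\infty\le C\sqrt{|T|\log n} \tag{3.4}$$

for each of the $2n$ sets $T$ formed by the $j$ largest or the $j$ smallest coordinates of $t$. List the coordinates of the positive part of $f$ as $f_{(1)}\ge\dots\ge f_{(n)}\ge f_{(n+1)}=0$. Summation by parts gives

$$\sum_j(f_{(j)}-f_{(j+1)})\sqrt j\ \le\ \sum_j f_{(j)}/\sqrt j\ \le\ |f|\sqrt{1+\log n}.$$

The negative part is treated in the same way. Hence $\|Nf\|_\infty=O(|f|\log n)$.

In case (A), the matrix $N$ of (3.2) satisfies (3.4) whp, by Gaussian tail bounds given $\rho$ and $t$. This proves case (A).

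In case (B), put $Z_\perp=Z-Y$, $y=Y^Tr$ and $\hat y=y/|y|$, so that $t=y+Z_\perp^Tr$. Then

$$Z-\sigma^{-2}\Sigma r\,t^T=\underbrace{Z_\perp-\sigma^{-2}\Sigma rr^TZ_\perp}_{N_1}+\underbrace{Y(I-\hat y\hat y^T)}_{N_2}+\big(Y\hat y-\sigma^{-2}|y|\,\Sigma r\big)\hat y^T. \tag{3.5}$$

The matrix $Z_\perp$ is independent of $(Y,\rho^0)$, and hence of $r$. So $N_1$ satisfies (3.4) as in case (A).

For $N_2$, observe that $\rho^1$ is a function of $\rho^0$ and $YY^T$, and that the law of $Y$ is invariant under orthogonal maps of $\mathcal V$. Condition on $\rho^0$, $YY^T$, $y$ and $Z_\perp$, which together determine $t$. Each row of $N_2$ is then uniform on a sphere in $\mathcal V\cap y^\perp$. Whp all the radii are $O(\sqrt{l+\log n})$. So (3.4) follows from Cauchy–Schwarz if $l\le\log n$, and from concentration on the sphere otherwise.

It remains to bound the vector in parentheses in (3.5). Since $Y$ is $\Sigma^{1/2}$ times a standard Gaussian matrix, the usual operator norm bound gives

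$$|y|=O_P(\sigma\sqrt{m+l}). \tag{3.6}$$

As the start is loose, $\sigma^{-2}|y|\,\|\Sigma r\|_\infty=O_P((\omega/\sigma)\sqrt{\log m})$.

Next let $y'$ be the component of $y$ orthogonal to $\hat w$. Then

$$\|Y\hat y\|_\infty\le\|Y\hat w\|_\infty+\|Yy'\|_\infty/|y|.$$

Lemma 1 bounds the first term. The second vanishes if $l=2$, so let $l\ge3$. Condition on $\rho^0$, $w$ and $Y\hat w$, which determine $r$. By (3.2), $Y$ maps an orthonormal basis of $\mathcal V\cap w^\perp$ to independent $N(0,\Sigma')$ vectors $z_1,\dots,z_{l-2}$. We have $Yy'=\sum_iz_i\langle z_i,r\rangle$, and Bernstein's inequality gives

$$\|Yy'\|_\infty\le l\,\|\Sigma'r\|_\infty+O_P(\sigma\sqrt l\log m).$$

Since $|r^T\Sigma r^0|\le\sigma\sigma_0$, we also have

$$\|\Sigma'r\|_\infty\le\|\Sigma r\|_\infty+\sigma\|\Sigma r^0\|_\infty=O_P(\omega/\sqrt m+\sigma s).$$

Finally, we show that $|y|\gtrsim\sigma\sqrt l$. The row update does not decrease $|f|$, so $|y|\ge|w|\gtrsim\sqrt l$. Also $|y|^2\ge|y'|^2\gtrsim l\,r^T\Sigma'r$. The inequality $|r^T\Sigma r^0|\le1+\sqrt s\,|g_0|\sigma$ gives $r^T\Sigma'r\ge\sigma^2/2-2$ whp, and the claim follows. Therefore

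$$\|Yy'\|_\infty/|y|=O_P\big((\omega/\sigma)\sqrt{l/m}+s\sqrt l+\log m\big)=O_P\big((\omega/\sigma)\log m\big).\qquad\square$$

### 3.4 The Later Updates

**Lemma 3** *Let $\rho$ be admissible. After a column update applied to $(\rho,\gamma^0)$, we have $|f|\gtrsim\sigma\sqrt n$.*

PROOF. The vector $t/\sigma$ is within distance $o_P(\sqrt n)$ of a standard Gaussian vector in $\mathbb R^n$. This is clear in case (A). In case (B), $Z_\perp^Tr/\sigma$ is standard Gaussian on a subspace of codimension $l=o(n)$, and (3.6) bounds $y$. Hence whp $|t|^2\le2n\sigma^2$, at least $c_0n$ coordinates of $t$ exceed $3\sigma$, and at least $c_0n$ lie below $-3\sigma$. Here $c_0>0$ is absolute.

The $l$ column centroids are the values of $P_{\gamma^0}t$. They are almost surely distinct, because this vector is nonzero and spherically symmetric in $\mathcal V$. Their mean square is at most $2\sigma^2$. So more than half of them, and at least two, lie in $[-2\sigma,2\sigma]$.

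The new clustering therefore has a boundary $\tau$ in that interval. Let $T$ be the union of the clusters above $\tau$ if $\tau\ge0$, and of those below it otherwise. Then

$$\sqrt n\,|f|\ge|\langle f,\mathbf 1_T\rangle|=|\langle t,\mathbf 1_T\rangle|\ge3c_0\sigma n.\qquad\square$$

**Lemma 4** *Let $\rho$ be admissible, and apply a column update to $(\rho,\gamma^0)$. For as long as the row clustering remains $\rho$, each row update assigns the labels*

$$\operatorname{sign}\big(\rho_u+\theta x\alpha_u+o_P(\omega)\big), \tag{3.7}$$

*with an error uniform over rows and rounds. Whp, if such an update returns $\pm\alpha$, the rows never change again.*

PROOF. At each of these updates $f$ is a nondecreasing function of $t$, and $\langle t,f\rangle=|f|^2$. Also $|f|\gtrsim\sigma\sqrt n$, by Lemma 3 and monotonicity. Put $\lambda=|f|^2/(\sigma^2|H\rho|)$. The error in Lemma 2, divided by $\lambda\omega$, is $O_P(\sigma\sqrt m\log n/|f|)=o_P(1)$. So by (3.1),

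$$Zf=\lambda\big(H\rho+\theta x\alpha+o_P(\omega)\big).$$

The two cluster means of $H\rho+\theta x\alpha$ are $\pm1-\bar\rho\pm\theta x^2/(1\pm\bar\rho)$, and their midpoint is $o_P(\omega)$. The cluster labeled $+1$ has the larger mean of $Zf$, because $\langle Zf,r\rangle=|f|^2>0$. This proves (3.7).

Once the row clustering is $\pm\alpha$, we have $\sigma^{-2}\Sigma r=r$, and still $|f|\gtrsim\sqrt n$. After every column update, case (A) of Lemma 2 gives

$$Zf=\pm|f|^2\alpha/\sqrt m+O_P(|f|\log n).$$

The first term dominates, so no row moves. □

The column clustering enters (3.7) only through the positive factor $\lambda$, which cancels.

### 3.5 Main Theorem

We say that a run **succeeds** if $\rho^j=\pm\alpha$ for all $j\ge2$, and that it **freezes** if $\rho^j=\rho^1$ for all $j\ge1$.

**Theorem 1** *Consider Examples 1.A and 1.B. In each case below, whp the run either succeeds or freezes with overlap $o(1)$, and*

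$$P(\text{success})=P(\kappa|g|>1)+o(1),\qquad g\sim N(0,1).$$

*(a) If $l=O(m)$, or if $s\sqrt m\log m\to0$, then $\kappa$ is given by (1.1).*

*(b) If $l/(m\log m)\to\infty$, then $\kappa=s\sqrt m$.*

*(c) If the columns are updated before the rows, then $\kappa=s\sqrt m$ for every $l$.*

*Moreover, for every $l$ the run succeeds whp if $s\sqrt{m/\log m}\to\infty$.*

PROOF. Suppose that $\rho$ is admissible and $\big|\theta|x|-1\big|\gtrsim\omega$. By Lemma 4, whp the rows stay at $\rho$ forever if $\theta|x|<1$. If $\theta|x|>1$, they move to $\pm\alpha$ and stay there. The proviso holds if $\theta|x|\to\infty$ in probability. It also holds if $\theta x=\kappa\tilde g+o_P(1)$ with $\tilde g$ asymptotically standard normal.

Taking $\rho=\rho^0$, for which $\theta x^0=s\sqrt m\,g_0$, proves (c).

If the start is rigid, Lemma 1 shows that whp $\rho^1=\pm\alpha$ when $s\sqrt m|g_0|>1$, and $\rho^1=\rho^0$ otherwise. By Lemma 4 both are final, so the conclusion holds with $\kappa=s\sqrt m$. This proves (b).

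It also covers the rigid cases of (a). If $l=O(m)$, rigidity forces both $s\sqrt m$ and (1.1) to tend to infinity. If $s\sqrt m\log m\to0$, it forces $l/(m\log m)\to\infty$, and both tend to zero.

Now let the start be loose, and take $\rho=\rho^1$. If $s\sqrt m\log m\to0$, then in Lemma 1 we have $a^2=l/m+o_P(1)$ and $(1+|a|)|b|=o_P(1)$. Hence $x^1=o_P(1)$ and

$$\theta x^1=\theta\sqrt{2/\pi}\,e^{-l/(2m)}\,b\,(1+o_P(1))+O_P(s\sqrt m)=\kappa\tilde g+o_P(1).$$

In the remaining case of (a), $l=O(m)$ and $s\sqrt m\log m$ is bounded below. Then $a=O_P(1)$, so $|x^1|\gtrsim\sqrt s$. Since $ms^{3/2}\to\infty$, both $\theta|x^1|$ and $\kappa$ tend to infinity. This proves (a).

The last claim follows from (a) when $l\le m$, and from the rigid case when $l>m$. □

Table 1 follows by solving $\kappa=1$, together with the last claim when $l\sim cm\log m$ and $c\ge1$. Expression (1.1) is largest at $l=m-1/s$. So at the threshold, *the best number of column clusters is asymptotically the number of rows.*

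## 4. COUNT MATRICES

We now turn to Examples 2.A and 2.B. Put $d=pm$ and $\varepsilon=\sqrt{s/p}$. An event is negligible if its probability is smaller than every power of $1/m$, and $\tilde O$ hides powers of $\log m$.

Let $D$ be the $m\times l$ matrix of row sums over the clusters of $\gamma^0$. Outside a negligible event, $D$ follows the same Poisson model as $Z$, with the same $s$ and with $(n,p)$ replaced by $(l,p')$, where $p'=pn/l$.

### 4.1 The Row Update

For $\bar\rho=o(1)$, redefine

$$\sigma^2=1+\theta x^2,\qquad t_v=2\sqrt d\,\big(\pi_v-(1+\bar\rho)/2\big).$$

An empty column is given $\pi_v=1/2$. For fixed $\rho$, the $t_v$ are independent and identically distributed. Each is $\sqrt\theta\,x\beta_v$ plus asymptotically independent standard normal noise, so $t_v/\sigma$ is asymptotically standard normal, uniformly in $\rho$.

Call $\rho$ **regular** if $\bar\rho=o_P(1)$, all column totals are $(1+o_P(1))d$, and $\|t\|_\infty=O_P(\sigma\log m)$. By Poisson tail bounds, $\rho^0$ and $\pm\alpha$ are regular.

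**Lemma 5** *Let $\rho$ be regular. Put $\mathcal E=\sqrt{pn}\log m$ if $\rho$ is independent of $Z$, and $\mathcal E=\sqrt{pnm}$ otherwise. The following hold uniformly over all $\gamma$ for which $f$ is a nondecreasing function of $t$.*

*(i) If some threshold $\tau=O_P(\sigma)$ on $t$ splits no cluster, then $\mathcal I\gtrsim\sigma^2/d$.*

*(ii) If $\mathcal E\sigma d^{-1/2}\log m=o_P(pn\mathcal I)$, then the row update is given by (3.7).*

*The same is true of $D$, with its own parameters, when $l\ge m^{1+\eta/4}$.*

PROOF. (i) Since $n/m\to\infty$, the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound over $\rho$ show that the empirical law of $t/\sigma$ tends to the standard normal. Merge the clusters on each side of $\tau$. The two groups carry shares of the counts that are bounded below, and their pooled fractions differ by $\gtrsim\sigma/\sqrt d$. The data processing inequality and Pinsker's inequality give (i).

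(ii) Fix $\rho$, a column $v$ and a threshold $\tau$, and let $F=\mathbf 1\{t_v>\tau\}$. Let $\Delta_\pm F$ be the change in $F$ when one count is added in a row labeled $\pm1$. Then $\Delta_+F\ge0\ge\Delta_-F$. Write $E[\Delta_\pm F]=K_\tau\pm J_\tau$, so that $|K_\tau|\le J_\tau$.

Poisson and Gaussian integration by parts give, up to the negligible contribution of $|\beta_v|>\log m$,

$$E[(Z_{uv}-\lambda_{uv})F]=E[\lambda_{uv}\Delta_{\rho_u}F],$$

$$E[\beta_vF]=\sqrt{ps}\sum_{u'}\alpha_{u'}E[\Delta_{\rho_{u'}}F]=\sqrt{ps}\,mxJ_\tau.$$

Consequently, up to the same error,

$$E[(Z_{uv}-p)F]=pK_\tau+pJ_\tau\big(\rho_u+\theta x\alpha_u+O(\varepsilon\log m)\big). \tag{4.1}$$

Whp each $\pi_v$ is a fraction with a polynomially bounded denominator, so only polynomially many thresholds matter. By Bernstein's inequality, the sum over $v$ of $(Z_{uv}-p)\mathbf 1\{t_v>\tau\}$ is whp within $O(\mathcal E)$ of its mean for all $u$ and $\tau$. With the larger value of $\mathcal E$, this holds for all $2^m$ choices of $\rho$ at once.

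The vector $f$ is a constant plus a nonnegative combination of threshold indicators, with total weight at most $2\|f\|_\infty$. By regularity, $\|f\|_\infty=O_P(\sigma d^{-1/2}\log m)=o_P(1)$. Summing (4.1) and using the hypothesis, we find numbers $K$ and $\lambda\ge0$, not depending on $u$, such that

$$(Zf)_u=K+\lambda(\rho_u+\theta x\alpha_u+o(1))+o_P(pn\mathcal I).$$

The sums of $(Zf)_u$ over the two row clusters are exactly $e_+\mathrm{KL}(q_+\|q_-)$ and $-e_-\mathrm{KL}(q_-\|q_+)$. Since $\|f\|_\infty=o_P(1)$ and $e_\pm=(1+o_P(1))pmn/2$, a second order expansion shows that both divergences are $(4+o_P(1))\mathcal I$. Averaging over each cluster gives

$$K\pm\lambda\sigma^2(1+o_P(1))=\pm(4+o_P(1))\,pn\mathcal I.$$

Thus $\lambda>0$, $pn\mathcal I=O_P(\lambda\sigma^2)$ and $K=o_P(\lambda\sigma^2)$. As $\sigma^2\le\omega$, this is (3.7).

The argument used only that all parameters are polynomially bounded, $d\ge m^\eta$, $\varepsilon\le m^{-\eta/2}$, $n/m\to\infty$ and $pn\ge m$. These also hold for $D$. □

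### 4.2 The Same Law

**Theorem 2** *Theorem 1 holds for Examples 2.A and 2.B, with the same values of $\kappa$.*

PROOF. The proof of Theorem 1 used only the description of $\rho^1$ in Lemma 1, and Lemma 4. We verify both.

*First update, $l\ge m^{1+\eta/4}$.* Apply Lemma 5 to $D$, with $\rho=\rho^0$ and singleton clusters. By (i), the ratio of the two sides in the hypothesis of (ii) is $O_P(\sqrt{m/l}\log^2m)$. So whp $\rho^1=\operatorname{sign}(\rho^0+\theta x^0\alpha)$, as Lemma 1 requires of this rigid start.

*First update, $l<m^{1+\eta/4}$.* Put $\delta=(p')^{-1/2}\le m^{-1/2-3\eta/8}$. We use the quantile coupling of [10]: a Poisson variable $X$ with mean $\Lambda\ge1$ can be coupled to a standard normal $\xi$ so that $|X-\Lambda-\sqrt\Lambda\,\xi|\le C(1+\xi^2)$ whenever $|\xi|\le\sqrt\Lambda/C$. Applying it entrywise gives

$$\tilde Y:=\delta(D-p'\mathbf 1\mathbf 1^T)=Y^\circ+\Xi.$$

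Here $Y^\circ$ is an $m\times l$ matrix from the Gaussian model. Given $\beta$, the entries of $\Xi$ are independent and centered, and they are $\tilde O(\delta)$ outside a negligible event. In the basis of normalized cluster indicators, the matrix $Y$ of Section 3 has the law of $HY^\circ H$.

Let $B(M)=HMHM^Tr^0$, so that the Gaussian scores are $B(Y^\circ)/|w|$. Expanding the logarithms gives

$$f_h=2\delta m^{-1/2}(H\tilde Y^Tr^0)_h+\tilde O(\delta^2/m).$$

The average of $Zf$ over all rows is $[e_+\mathrm{KL}(q_+\|q_-)-e_-\mathrm{KL}(q_-\|q_+)]/m$. Its second order terms cancel, leaving $\tilde O(\delta l m^{-3/2})$. Hence

$$(\sqrt m/2)\,Zf=B(\tilde Y)+\tilde O(\delta l/\sqrt m).$$

Given $\beta$ and $\rho^0$, a coordinate of $B(\tilde Y)-B(Y^\circ)$ is a sum of $l$ independent terms, plus a centering correction of size $\tilde O(\delta)$. Each term has size $\tilde O(\delta)$ and mean $\tilde O(\delta/\sqrt m)$. The sum is therefore $\tilde O(\delta\sqrt l+\delta l/\sqrt m)$ whp, uniformly over the rows. After division by $|w|\gtrsim\sqrt l$, all these errors are $o_P(m^{-1/2})$. So Lemma 1 applies.

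*Later updates.* We first check that every admissible $\rho$ is regular, and that $\gamma^0$ has two distinct centroids of size $O_P(\sigma)$ on the scale of $t$.

In case (A), given $\rho$, the centroids are independent, and they are asymptotically standard normal after division by $\sigma\sqrt{l/n}$. So the first two will do.

In case (B), condition on $\beta$, $\rho^0$ and $D$. Whp every entry of $D$ is within a factor $1+o(m^{-1/2})$ of its mean given $\beta$. The entries of any one column of $Z$ are then independent binomials with means $\lambda_{uv}(1+o(m^{-1/2}))$. Since $d\le m$, Bernstein's inequality gives regularity. The same estimate on $D$ shows that all centroids are $\tilde O(\sigma\sqrt{l/n})+o(1)=o(\sigma)$. They are not all equal, because $\mathcal I$ is whp positive at the start and does not decrease.

The column update thus creates a boundary at some $\tau=O_P(\sigma)$. By Lemma 5(i) and monotonicity, $\mathcal I\gtrsim\sigma^2/d$ from then on. While the rows remain at $\rho$, the ratio in (ii) is $O_P(m\log m/\sqrt n)=o_P(1)$, which gives (3.7).

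If the rows reach $\pm\alpha$, we use $\mathcal I\gtrsim1/d$, $\sigma^2=1+\theta\le m$ and the smaller value of $\mathcal E$. The ratio is then $O_P(m\log^2m/\sqrt n)=o_P(1)$. So (3.7) holds again, and no row moves. □

## 5. MORE THAN TWO CLASSES

Fix $k\ge3$ and put $q=k-1$. Let $e_1,\dots,e_k\in\mathbb R^q$ be the vertices of a regular simplex, with $|e_i|^2=q$ and $\langle e_i,e_j\rangle=-1$ for $i\ne j$. The rows fall into $k$ classes of equal size. Let $A$ be the $m\times q$ matrix whose row $u$ is $e_{\alpha(u)}$, where $\alpha(u)$ is the class of $u$.

The data are $\sqrt s\,A\beta^T+W$, where $\beta$ is a standard Gaussian $n\times q$ matrix. We use squared Euclidean distance, and $\rho^0$ is a uniformly random split into $k$ equal parts.

**Theorem 3** *Let $n/(m\log^2n)\to\infty$ and $s\sqrt m\to0$. If $l=n$, then whp no row ever moves. If $l\to\infty$ and $l=O(m)$, put $\kappa=sm\sqrt{s+s^2l}$.*

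*(a) If $\kappa\to0$, then each cluster of $\rho^1$ contains a fraction $1/k+o_P(1)$ of each class, and whp no row moves in the next $n^{\log n}$ rounds.*

*(b) If $\kappa\to\infty$, then $\rho^2$ is the planted partition with probability bounded away from zero.*

PROOF. Now $\Sigma=H+sAA^T$. For a row clustering $\rho$, let $R$ have rows $e_{\rho(u)}$, and put

$$Q=HR(R^THR)^{-1/2},\qquad X=A^TQ/\sqrt m,\qquad S=Q^T\Sigma Q=I+\theta X^TX.$$

Let $t=Z^TQ$, $f=P_\gamma t$, $M=f^Tf$, $\sigma^2=\|S\|$ and $\omega=1+\theta\|X\|$. Write $\tilde e_j$ for the common row of $\sqrt m\,Q$ on cluster $j$.

The column update is a k-means step on the rows of $t$. When $M$ is invertible, the row update sends $u$ to the $\tilde e_j$ nearest to $\sqrt m\,M^{-1}(Zf)_u$, in the norm defined by $M$. Neither update decreases $\operatorname{tr}M$.

*Step 1: the first row update.* Let $w=Y^TQ^0$ and $\hat w=w(w^Tw)^{-1/2}$. Since $l\to\infty$, we have $w^Tw=l(I+o_P(1))$. The derivation of (3.3) now gives

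$$Y\hat w=H\xi+R^0C/\sqrt m+Ab,\qquad C=\sqrt l\,(I+o_P(1)),\qquad b=\sqrt s\,G_1+sG_0C.$$

Here $\xi$ and $G_1$ are standard Gaussian matrices, and $G_0=A^TQ^0$ is independent of them and asymptotically standard Gaussian. Each row of $Y\hat w$ goes to the nearest of the centroids $\sqrt{l/m}\,(e_j+o_P(1))$.

If $l=n$, row $u$ equals $\sqrt{n/m}\,(e_{\rho^0(u)}+o_P(1))$, uniformly in $u$. So the start is a fixed point.

Otherwise let $l/m\to a^2$, with $a\ge0$. The Voronoi cells converge to the cones on which $\langle e_j,\cdot\rangle$ is maximal. In this limit, the mean new label vector of rows shifted by $z$ is the gradient of

$$\Psi(z)=\frac1k\sum_iE\max_j\langle e_j,\ \zeta+ae_i+z\rangle,\qquad\zeta\sim N(0,I_q).$$

This is a Gaussian smoothing of a convex function that is not affine. By symmetry, its Hessian at zero is $c_1I$ with $c_1>0$.

Polyhedra with at most $k$ facets form a VC class. So in each of the $k^2$ groups given by class and initial label, the label frequencies equal their Gaussian probabilities up to $O_P(m^{-1/2})$. The groups have sizes $m/k^2+O_P(\sqrt m)$. The probabilities have bounded second derivatives in the shift, and $b=o_P(1)$. Hence every label frequency within a class is $1/k+o_P(1)$, and for $\rho=\rho^1$,

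$$\tilde e_j=e_j+o_P(1),\qquad X=c_1b+o_P(\|b\|)+O_P(m^{-1/2}).$$

In case (a), $\theta X=o_P(1)$ and $S=I+o_P(1)$. In case (b), $sm\to\infty$, so $X/(c_1\sqrt{s+s^2l})$ is asymptotically standard Gaussian. In both cases $S$ has condition number $O_P(1)$.

*Step 2: regression.* Let $y=Y^TQ$, and split it along $\hat w$ and the orthogonal complement, as in Lemma 2. By the law of large numbers and symmetry, $Q^TY\hat w=\sqrt m\,(c_2I+o_P(1))$. The trace of this limit is $\Psi(0)$, so $c_2>0$.

The other component consists of $l-1-q$ independent Gaussian vectors with covariance $Q^T\Sigma'Q$, where $\Sigma'$ is the residual covariance after regression on $Q^0$. Since $Q^T\Sigma Q^0=O_P(1)$, this covariance lies between $S-O_P(1)I$ and $S$. Hence all eigenvalues of $y^Ty$ are of order $m+l\sigma^2$ in probability.

We can now bound the terms of (3.5) exactly as before, with $\hat y=y(y^Ty)^{-1/2}$. One change is needed. While the rows stay at $\rho^1$, the successive matrices $f$ are determined by $t$ and $\gamma^0$. So we replace (3.4) by a union bound over the first $n^{\log n}$ of them, which costs a factor $O(\log n)$. For all of them,

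$$Zf=\Sigma QS^{-1}M+O_P\big((\omega/\sigma)\|f\|\log n\big)\quad\text{entrywise}. \tag{5.1}$$

*Step 3: the first column update.* By rotational symmetry, the centroids of $\gamma^0$ have the form $L\zeta_1,\dots,L\zeta_l$, where the $\zeta_h$ are a centered standard Gaussian sample. By Step 2, $L$ has condition number $O_P(1)$ and norm $O_P(\sigma\sqrt{m/n})$. All centroids thus have norm $o_P(\sigma)$.

The convex hull of the $\zeta_h/\sqrt{2\log l}$ converges to the unit ball, because its support function converges in every direction. So if $|z|$ is of order $\sigma$, the centroid nearest to $z$ satisfies

$$\zeta_h/\sqrt{2\log l}=L^Tz/|L^Tz|+o_P(1).$$

The new cluster of a typical column therefore determines the direction of $t_v$ up to $o_P(1)$.

As in Lemma 3, $tS^{-1/2}$ is within $o_P(\sqrt n)$ of a standard Gaussian matrix. The conditional mean of $\zeta\sim N(0,I_q)$ given its direction has covariance $(1-\nu/q)I$, where $\nu=\operatorname{Var}|\zeta|$. The Gaussian Poincaré inequality, which is strict for functions that are not affine, gives $\nu<1$. Since $f$ is the best approximation to $t$ that is constant on clusters,

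$$(1-\nu/q-o_P(1))\,S\ \preceq\ M/n\ \preceq\ (1+o_P(1))\,S. \tag{5.2}$$

In case (a), the upper bound persists while the rows are fixed, and $\operatorname{tr}M$ does not decrease. So the least eigenvalue of $M/n$ stays above $1-\nu-o_P(1)$.

*Step 4: the next row updates.* By (5.1), row $u$ is compared with the $\tilde e_j$ from the position

$$S^{-1}\big(e_{\rho(u)}+\theta X^Te_{\alpha(u)}+o_P(\omega)\big).$$

In case (a) this is $\tilde e_{\rho(u)}+o_P(1)$, so no row moves.

In case (b) the norm of the position tends to infinity, because $\theta\|X\|\to\infty$ and $X=o_P(1)$. A row of class $i$ therefore takes the label $j$ that maximizes $e_j^TMS^{-1}X^Te_i$, provided the maximum is attained with a fixed relative margin.

With probability bounded below, $X/\|X\|$ lies in any given neighborhood of $I$. On that event, (5.2) shows that $MS^{-1}/n$ is close to a matrix $I-\Delta$ with $0\preceq\Delta\preceq(\nu/q)I$. For $j\ne i$,

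$$(e_i-e_j)^T(I-\Delta)e_i\ \ge\ k-\nu\sqrt{2k/q}\ >\ 1.$$

For a small enough neighborhood, every row of class $i$ thus receives the label $i$. □

## 6. RELATED WORK

Our results touch three areas: guarantees for co-clustering, k-means in high dimension, and the analysis of iterations on random matrices.

The algorithm and the empirical claim studied here come from [7] and [2]. Anagnostopoulos, Dasgupta and Kumar [1] and Jegelka, Sra and Banerjee [9] approximate co-clustering objectives by clustering rows and columns separately, so their results cannot show a gain over one-sided clustering. Lu and Zhou [12] and Zhou and Amini [15] prove recovery for iterative refinement from an informative start, such as a spectral one.

The closest earlier work is that of Lederman et al. [11] on k-means. In essentially our Gaussian model, they show that all approximately balanced partitions are fixed points when $s$ is below about $1/m$ and $n$ is at least about $m^3$. They identify the pull of a point on its own centroid as the cause. Slonim, Aharoni and Crammer [14] had earlier found that random partitions can be fixed points. For a random start, the case $l=n$ of Theorem 1 extends the failure to all $s\ll m^{-1/2}$ and $n\gg m\log^2n$, and shows that this threshold in $s$ is sharp. Neither paper treats co-clustering. Dasgupta [6] reported experiments in which random projection improves EM, and our $\gamma^0$ acts as such a projection.

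All the thresholds in Table 1 are properties of the algorithm. Ndaoud [13] shows that a spectrally initialized iteration, with the diagonal of $ZZ^T$ removed, succeeds in the wide Gaussian model once $s$ is a large enough multiple of $\sqrt{\log m/(mn)}$.

Conditioning a Gaussian matrix on its products with earlier iterates is the method of Bolthausen [4] and of Bayati and Montanari [3]. The principle that a nonlinearity only rescales a Gaussian correlation, which underlies Lemma 4, goes back to Bussgang [5]. Goel and Sah [8] analyze a related discrete iteration, majority dynamics on sparse random graphs, in which no centroids are learned.

## 7. DISCUSSION

This paper makes three contributions. First, it proves that implicit dimensionality reduction gives co-clustering a polynomial advantage over one-sided clustering, and for two classes it gives the limiting probability of success. Second, it shows that the dependence on $l$ is not monotone: the best choice is $l\approx m$, and the polynomial advantage is lost by $l=m\log m$. Third, it locates the cause. In these models the interleaving contributes nothing beyond one-sided clustering, and the gain comes from the one row update that precedes any fitting of the columns. Theorem 1(c) offers a direct experimental test, which is to swap the order of the updates.

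The scope of these results has limits. They concern random partitions as the start, wide matrices and classes of equal size. For $m\ll l=O(m\log m)$ and $s$ within a logarithmic factor of $m^{-1/2}$, we have not computed the limiting probability. Theorem 2 needs row totals $pn\ge m^{2+\eta}$, and Theorem 3 gives only the order of the threshold. Our columns also have equal average frequencies, unlike real words. The model accounts for a collapse at large $l$, but not for its onset as early as $l=500$ on Different-1000. An extension to skewed column frequencies remains open.
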